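\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[text={5.6in,8.4in}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\St}{\mathrm{St}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\U}{\mathrm{U}}
\newcommand{\Sp}{\mathrm{Sp}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\fg}{\mathfrak g}
\newcommand{\IR}{\mathbb R}
\newcommand{\IC}{\mathbb C}
\newcommand{\IH}{\mathbb H}

\begin{document}

\title{The length of quasi-geodesics on Stiefel manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary 53C22, 53C30; Secondary 15A42, 15B10.}
\keywords{Stiefel manifolds, quasi-geodesic curves, Riemannian distance, Berger spheres, principal angles, polar decomposition, determinant inequalities.}

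\begin{abstract}
This paper compares the length of a quasi-geodesic on a real, complex or quaternionic Stiefel manifold $\St_k^n(V)$, $k<n$, with the distance between its endpoints. The metrics are indexed by $\beta>0$; the canonical metric has $\beta=\frac12$ and the ambient metric has $\beta=1$. A quasi-geodesic has two lists of angles. For $\beta\le1$ and angles at most $\pi$, we bound the distance from below by the corresponding distance in a product of Berger spheres. In the complex and quaternionic cases this bound is attained for all such lists. For every $\beta>0$ we show that the principal quasi-geodesics, which come from the polar decomposition and join any two points, are at most $\sqrt{1+4\beta}$ times as long as the shortest curves. This constant is optimal for all $n$ and $k$ with two exceptions, both real: the optimal constant is $1$ if $k=1$, and $\sqrt{1+2\beta}$ if $k=n-1\ge2$.
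\end{abstract}

\maketitle

\section{Introduction}

This paper measures how far the quasi-geodesic curves
\begin{equation*}
\gamma(t)=g\exp\Big(t\begin{pmatrix}0&B\\-B^*&0\end{pmatrix}\Big)I_{nk}\,e^{tA},\qquad 0\le t\le1,
\end{equation*}
on a Stiefel manifold $\St_k^n(V)$ are from being shortest. These curves replace geodesics in interpolation problems, because a quasi-geodesic with given endpoints can be written down explicitly~\cite{KL,BZ}, whereas the shortest curve and its length have in general no closed form~\cite{WL}. Jurdjevic, Markina and Silva Leite~\cite{JMS} identified them, for $V=\IR^n$, $\IC^n$ and $\IH^n$, as projections of sub-Riemannian geodesics. This accounts for their constant curvature and for the fact that they cover geodesics of the Grassmann manifold.

In metric geometry the same name is used for curves whose arcs are at most a fixed multiple of the distance between their ends. We ask whether the curves above are quasi-geodesics in this second sense, with a constant independent of $n$ and $k$, and what the best constant is. We work with the family of metrics of~\cite{HMS}, in which the fibres over the Grassmann manifold carry a weight $\beta>0$. The three metrics of~\cite{JMS} correspond to $\beta=\frac14,\frac12,1$.

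Our first result is a comparison theorem. Let $\theta_j$ and $\phi_j$ be the singular values of $B$ and $A$ in decreasing order, and suppose that they do not exceed $\pi$. They determine the length $\ell_\beta(\gamma)$. The distance between the endpoints depends also on the relative position of $A$ and $B$. We show that, for $0<\beta\le1$,
\begin{equation*}
d_\beta(\gamma(0),\gamma(1))^2\ \ge\ \sum_{j=1}^kD_\beta(\theta_j,\phi_j)^2,
\end{equation*}
where $D_\beta$ is the same distance on the three-dimensional Berger sphere, see Theorem~\ref{th:comp}. For the ambient metric, $D_1(\theta,\phi)$ is the hypotenuse of the spherical right triangle with legs $\theta$ and $\phi$. In the complex and quaternionic cases no better bound in terms of the angles is possible. The inequality fails for $\beta=2$.

We then turn to the ratio of length to distance. For $\beta\le1$, $\theta_1\le\frac\pi2$ and $\phi_1\le\pi$, the ratio is at most its value on the Berger sphere at the two largest angles, however long the curve may be, see Theorem~\ref{th:box}. Any two points are joined by a quasi-geodesic obtained from a polar decomposition, which we call principal, and for every $\beta>0$ such a curve satisfies
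\begin{equation*}
\ell_\beta(\gamma)\le\sqrt{1+4\beta}\;d_\beta(\gamma(0),\gamma(1)),
\end{equation*}
see Theorem~\ref{th:global}. For the three metrics of~\cite{JMS} the constants are $\sqrt2$, $\sqrt3$ and $\sqrt5$. The constant is optimal on every $\St_k^n(V)$, $k<n$, except the real ones with $k=1$ or $k=n-1$. The paper closes with the optimal constants in these two cases.

The closest earlier work concerns the real case. Bendokat and Zimmermann~\cite{BZ} measured the excess length of quasi-geodesics numerically for the canonical metric, and proposed a rigorous study of their length as future work. Mataigne, Absil and Miolane~\cite{MAM} bounded $d_\beta(X,Y)$ from both sides by functions of the Frobenius norm of $X-Y$. For $\beta<1$ and $k\ge2$, two bounds of that kind necessarily differ by a factor of at least $\beta^{-1/2}$ as $Y\to X$. The ratio of the two bounds obtained here tends to $1$ as the largest angles tend to $0$, uniformly in $n$ and $k$. We know of no earlier sharp estimate for the excess length. Our proofs use Cheeger's deformation of a metric along a group action~\cite{Ch}, a critical point argument of Fiedler~\cite{Fi}, and several classical matrix inequalities.

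\section{Quasi-geodesics and homogeneous metrics}

\subsection{Notation and preliminaries}\label{sec:not}

Let $V$ be $\IR^n$, $\IC^n$ or $\IH^n$, and let $1\le k<n$. The points of $\St_k^n(V)$ are the $n\times k$ matrices $X$ with $X^*X=I$, and $I_{nk}$ is the point with columns $e_1,\dots,e_k$. According to the case, $G_k$ stands for $\SO(k)$, $\U(k)$ or $\Sp(k)$, so that its Lie algebra $\fg_k$ consists of all matrices with $A^*=-A$. We write $|Z|^2=\Tr(Z^*Z)$, and $\re Z=\frac12(Z+Z^*)$ for a square matrix $Z$.

The velocity of a curve $m(t)$ in $\St_k^n(V)$ has a vertical part $a=m^*\dot m\in\fg_k$ and a horizontal part $b=\dot m-ma$. For $\beta>0$ put
\begin{equation}\label{eq:metric}
\|\dot m\|_\beta^2=|b|^2+\beta|a|^2 .
\end{equation}
These are the metrics of~\cite{HMS}, parametrized as in~\cite{MAM}. They are invariant under the transitive left action of $G_n$. In the terminology of~\cite{JMS}, the orthogonal distribution induces $\beta=\frac14$, the reduced and quasi-geodesic distributions both induce the canonical metric $\beta=\frac12$, and the ambient metric is $\beta=1$. Curves are parametrized on $[0,1]$, so the squared distance $d_\beta(X,Y)^2$ is the least energy $\int_0^1\|\dot m\|_\beta^2\,dt$ of a curve from $X$ to $Y$. It is a non-decreasing function of $\beta$.

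The real Stiefel manifold is a Riemannian submanifold of the complex one. Replacing each quaternion by its complex $2\times2$ matrix embeds $\St_k^n(\IH^n)$ in $\St_{2k}^{2n}(\IC^{2n})$. This map respects products and adjoints, doubles all energies, and doubles the multiplicities of all singular values. Distances in a submanifold are at least those in the surrounding manifold. Hence lower bounds for $d_\beta$ pass from the complex case to the other two.

We will use three classical facts about complex square matrices, for which we refer to~\cite{Bh,HJ}.
\begin{itemize}
\item (Hoffman--Wielandt) The eigenvalues of two normal matrices $R$ and $R'$ can be paired so that $\sum_j|\lambda_j-\lambda_j'|^2\le|R-R'|^2$.
\item (Fan--Hoffman) The $j$-th smallest eigenvalue of $\re Z$ is at most the $j$-th smallest singular value of $Z$.
\item (Ostrowski--Taussky) If $\re Z$ is positive definite, then $\det\re Z\le|\det Z|$.
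\end{itemize}

\subsection{Quasi-geodesics and their angles}

Up to the sign of $A$, the quasi-geodesics of~\cite{JMS} are the curves
\begin{equation}\label{eq:qg}
\gamma(t)=g\,e^{t\Psi}I_{nk}\,e^{tA},\qquad \Psi=\begin{pmatrix}0&B\\-B^*&0\end{pmatrix},
\end{equation}
where $g\in G_n$, $A\in\fg_k$, and $B$ is a $k\times(n-k)$ matrix. By invariance we take $g=I$ in all proofs. The {\it angles} of $\gamma$ are the eigenvalues $\theta_1\ge\dots\ge\theta_k$ of $\sqrt{BB^*}$ and the eigenvalues $\phi_1\ge\dots\ge\phi_k$ of $\sqrt{A^*A}$. At most $n-k$ of the $\theta_j$ are non-zero, and in the real case the non-zero $\phi_j$ come in equal pairs.

The velocity of $\gamma$ has vertical part $A$ and horizontal part of norm $|B|$. Hence its length is given by
\begin{equation}\label{eq:length}
\ell_\beta(\gamma)^2=|B|^2+\beta|A|^2=\sum_{j=1}^k(\theta_j^2+\beta\phi_j^2).
\end{equation}
We abbreviate $d_\beta(\gamma(0),\gamma(1))$ to $d_\beta(\gamma)$. For $R\in G_k$ we put $Y_R=e^{\Psi}I_{nk}R$. Then $\gamma(1)=Y_{e^A}$, and
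\begin{equation}\label{eq:HR}
I_{nk}^*Y_R=HR,\qquad\text{where}\quad H=\cos\sqrt{BB^*}.
\end{equation}

A quasi-geodesic can be closed, so its length can be compared with $d_\beta(\gamma)$ only if the angles are restricted.

\begin{definition}
A quasi-geodesic is called principal if $\phi_1\le\pi$ and, in addition, $\theta_1\le\frac\pi2$ in the complex and quaternionic cases, or $\theta_1+\theta_2\le\pi$ in the real case. Here $\theta_2=0$ if $k=1$.
\end{definition}

The arc of $\gamma$ over $[s,t]$, reparametrized on $[0,1]$, is a quasi-geodesic whose angles are those of $\gamma$ multiplied by $t-s$. So the arcs of a principal quasi-geodesic are principal. The next proposition is the construction of~\cite[Algorithm 1]{BZ}, with the correction needed for real matrices of negative determinant.

\begin{proposition}\label{prop:exist}
Any two points of $\St_k^n(V)$ are joined by a principal quasi-geodesic.
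\end{proposition}

\begin{proof}
Let the points be $I_{nk}$ and $Y=\binom MN$, and take a polar decomposition $M=HU$ with $H\ge0$. If $V=\IR^n$ and $\det U=-1$, replace $(H,U)$ by $(HS,SU)$, where $S$ is the reflection that reverses an eigenvector of $H$ with the smallest eigenvalue. Now $U\in G_k$, so $U=e^A$ with $\phi_1\le\pi$. Moreover $H$ has an orthonormal eigenbasis $v_j$ with eigenvalues $\cos\theta_j$, where the $\theta_j\in[0,\pi]$ satisfy the condition of the definition.

Since $UN^*NU^*=I-H^2$, the vectors $w_j=-NU^*v_j/\sin\theta_j$, $0<\theta_j<\pi$, are orthonormal. If $\theta_1=\pi$, all other $\theta_j$ vanish, and we let $w_1$ be any unit vector. Then $B=\sum_{\theta_j>0}\theta_jv_jw_j^*$ satisfies $e^\Psi I_{nk}=YU^*$.
\end{proof}

\subsection{Passing from one metric to another}

Let $\delta$ be the distance on $G_k$ for the bi-invariant metric $|\cdot|$. The following lemma expresses the fact that decreasing $\beta$ is a Cheeger deformation~\cite{Ch} along the right action of $G_k$.

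\begin{lemma}\label{lem:cheeger}
Let $0<\beta<\alpha$ and $\frac1\tau=\frac1\beta-\frac1\alpha$. For all $X,Y\in\St_k^n(V)$ and $U\in G_k$,
\begin{equation*}
d_\beta(X,YU)^2=\min_{R\in G_k}\big\{d_\alpha(X,YR)^2+\tau\,\delta(R,U)^2\big\}.
\end{equation*}
\end{lemma}

\begin{proof}
In any Euclidean space,
\begin{equation}\label{eq:CS}
\beta|x+y|^2\le\alpha|x|^2+\tau|y|^2,\quad\text{with equality if }\alpha x=\tau y .
\end{equation}
Let $m(t)$ join $X$ to $YR$, and let $W(t)\in G_k$ join $I$ to $R^{-1}U$. The curve $\mu=mW$ joins $X$ to $YU$. Its velocity has horizontal part $bW$ and vertical part $x+y$, where $x=W^*aW$ and $y=W^*\dot W$. By~\eqref{eq:CS},
$\|\dot\mu\|_\beta^2\le\|\dot m\|_\alpha^2+\tau|\dot W|^2$, which gives one inequality. Conversely, given a curve $\mu$ from $X$ to $YU$, solve $W^*\dot W=\frac\beta\tau\mu^*\dot\mu$ with $W(0)=I$, and put $m=\mu W^{-1}$. Then $\alpha x=\tau y$, so equality holds, and the other inequality follows.
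\end{proof}

The {\it angles} of $R\in G_k$ are the numbers $\pi\ge\xi_1\ge\dots\ge\xi_k\ge0$ whose cosines are the eigenvalues of $\re R$. If $\phi_1\le\pi$, the angles of $e^A$ are the $\phi_j$.

\begin{lemma}\label{lem:HW}
Let $G_k$ be $\SO(k)$ or $\U(k)$, and let $R,U\in G_k$ have angles $\xi_j$ and $\phi_j$. Then $\delta(R,U)^2\ge\sum_j(\phi_j-\xi_j)^2$.
\end{lemma}

\begin{proof}
The angles are the absolute values of the arguments of the eigenvalues. Short arcs of the unit circle are at most $1+\varepsilon$ times as long as their chords, and sorting two real vectors does not increase the Euclidean distance between them. By the Hoffman--Wielandt inequality, the vectors of angles of sufficiently close $R',R''\in G_k$ are therefore at distance at most $(1+\varepsilon)\delta(R',R'')$. Subdivide a shortest curve from $R$ to $U$, and let $\varepsilon\to0$.
\end{proof}

\section{Comparison with Berger spheres}

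\subsection{The Berger sphere}

The manifold $\St_1^2(\IC^2)$ with the metric~\eqref{eq:metric} is a Berger sphere: it is the sphere $S^3$ with the lengths of the Hopf fibres multiplied by $\sqrt\beta$. The quasi-geodesic with $B=\theta$ and $A=i\phi$ joins $(1,0)$ to $(\cos\theta,-\sin\theta)e^{i\phi}$. For $\theta,\phi\in[0,\pi]$ we denote the distance between these points by $D_\beta(\theta,\phi)$. On the round sphere it equals
\begin{equation*}
D_1(\theta,\phi)=\omega(\theta,\phi):=\arccos(\cos\theta\cos\phi).
\end{equation*}
For $\beta<1$, Lemma~\ref{lem:cheeger} gives
\begin{equation}\label{eq:D}
D_\beta(\theta,\phi)^2=\min_{0\le\xi\le\pi}\big\{\omega(\theta,\xi)^2+\tau(\phi-\xi)^2\big\},\qquad\tau=\frac\beta{1-\beta}.
\end{equation}
In particular, for $\beta\le1$,
\begin{equation}\label{eq:Dvalues}
D_\beta(0,\phi)^2=\beta\phi^2,\qquad D_\beta(\tfrac\pi2,\phi)=\tfrac\pi2 .
\end{equation}

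\subsection{The ambient metric}

In this subsection $V$ is $\IR^n$ or $\IC^n$. Let $f(x)=(\arccos x)^2$. Comparing the Fourier series $\xi^2=\frac{\pi^2}3+4\sum_{l\ge1}(-1)^ll^{-2}\cos l\xi$, $|\xi|\le\pi$, with the power series of $\log|1+re^{i\xi}|$, we obtain
\begin{equation}\label{eq:int}
f(x)=\frac{\pi^2}3-2\int_0^1\log(1+2rx+r^2)\,\frac{dr}r,\qquad-1\le x\le1 .
\end{equation}
In particular $f$ is convex.

\begin{lemma}\label{lem:spheres}
For $X,Y\in\St_k^n(V)$ and any orthonormal basis $v_1,\dots,v_k$ of $\IC^k$,
\begin{equation*}
d_1(X,Y)^2\ge\sum_{j=1}^kf(\re v_j^*X^*Yv_j).
\end{equation*}
In particular, $d_1(X,Y)^2\ge\Tr f(\re X^*Y)$.
\end{lemma}

\begin{proof}
If $m(t)$ joins $X$ to $Y$, then $\|\dot m\|_1^2=\sum_j|\dot mv_j|^2$. The curve $m(t)v_j$ lies on the unit sphere and joins $Xv_j$ to $Yv_j$, so its energy is at least $f(\re v_j^*X^*Yv_j)$. For the last statement take an eigenbasis of $\re X^*Y$.
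\end{proof}

In view of~\eqref{eq:HR}, we have to minimize $\Tr f(\re HR)$ when the spectra of $H$ and $\re R$ are prescribed. Formula~\eqref{eq:int} reduces this to a statement about determinants.

\begin{proposition}\label{prop:det}
Let $H$ be a Hermitian matrix with eigenvalues $-1\le h_1\le\dots\le h_k\le1$. Let $R$ be unitary, and let $c_1\le\dots\le c_k$ be the eigenvalues of $\re R$. Then, for $0<t<1$,
\begin{equation*}
\det(I+t\re HR)\le\prod_{j=1}^k(1+th_jc_j).
\end{equation*}
\end{proposition}

\begin{proof}
Put $C=\re R$ and $P=I+t\re HR$. The matrix $P$ is positive definite, and
$$RPR^*=I+t\re RH=I+t\re HR^*.$$
So the mean of $P$ and $RPR^*$ is $I+t\re HC$. The concavity of $\log\det$ and the Ostrowski--Taussky inequality give
\begin{equation*}
\det P\le\det(I+t\re HC)\le|\det(I+tHC)|.
\end{equation*}
The number $\det(I+tHC)$ is real, because it equals its conjugate $\det(I+tCH)$. It does not vanish for $0\le t<1$, so it is positive.

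We now maximize it over the unitary conjugates of $C$, in the manner of~\cite{Fi}. Along $e^{sZ}Ce^{-sZ}$, $Z^*=-Z$, its logarithmic derivative at $s=0$ is
$$
\Tr\big((I+tHC)^{-1}tH(ZC-CZ)\big)=\Tr\Big(Z\big((I+tHC)^{-1}-(I+tCH)^{-1}\big)\Big).
$$
At a maximum this vanishes for all such $Z$, and hence $HC=CH$. The maximum is therefore $\prod_j(1+th_jc_{\sigma(j)})$ for some permutation $\sigma$. All factors are positive, and
$$(1+thc)(1+th'c')-(1+thc')(1+th'c)=t(h-h')(c-c').$$
So the identity permutation gives the largest product.
\end{proof}

\begin{corollary}\label{cor:ambient}
If $\theta_1\le\pi$ and $R\in G_k$ has angles $\xi_j$, then
$$d_1(I_{nk},Y_R)^2\ge\sum_{j=1}^k\omega(\theta_j,\xi_j)^2 .$$
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:spheres} and~\eqref{eq:int}, the left-hand side is at least
$$\frac{k\pi^2}3-2\int_0^1\log\det\big((1+r^2)I+2r\re HR\big)\,\frac{dr}r .$$
Apply Proposition~\ref{prop:det} with $t=2r/(1+r^2)$, $h_j=\cos\theta_j$ and $c_j=\cos\xi_j$. By~\eqref{eq:int} again, the expression is at least $\sum_jf(\cos\theta_j\cos\xi_j)$.
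\end{proof}

\subsection{The comparison theorem}

We call a complex or quaternionic quasi-geodesic {\it diagonal} if $A=\diag(i\phi_1,\dots,i\phi_k)$ and $B$ has $\theta_1,\theta_2,\dots$ on its main diagonal and zeros elsewhere. Every quasi-geodesic in these two cases has the same angles as a diagonal one. A real quasi-geodesic is called diagonal if its $A$ and $B$ come from complex matrices of this form by writing each entry as a real $2\times2$ block, and appending zero rows and columns if necessary. Such curves realize all the real lists of angles in which the non-zero $\theta_j$ come in equal pairs.

\begin{theorem}\label{th:comp}
Let $0<\beta\le1$, and let $\gamma$ be a quasi-geodesic in $\St_k^n(V)$ with $\theta_1\le\pi$ and $\phi_1\le\pi$. Then
\begin{equation}\label{eq:comp}
d_\beta(\gamma)^2\ge\sum_{j=1}^kD_\beta(\theta_j,\phi_j)^2 .
\end{equation}
Equality holds if $\gamma$ is diagonal.
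\end{theorem}

\begin{proof}
By Section~\ref{sec:not} it suffices to prove the inequality for $V=\IC^n$. For $\beta=1$ it is Corollary~\ref{cor:ambient} with $R=e^A$. For $\beta<1$, apply Lemma~\ref{lem:cheeger} with $\alpha=1$ and $U=e^A$, and let $\xi_j$ be the angles of a minimizing $R$. Corollary~\ref{cor:ambient} and Lemma~\ref{lem:HW} give
$$
d_\beta(\gamma)^2=d_1(I_{nk},Y_R)^2+\tau\,\delta(R,e^A)^2\ge\sum_{j=1}^k\big(\omega(\theta_j,\xi_j)^2+\tau(\phi_j-\xi_j)^2\big),
$$
and~\eqref{eq:comp} follows from~\eqref{eq:D}.

Let $\gamma$ be diagonal and $V\neq\IR^n$. If $\theta_j=0$, the $j$-th column of $\gamma$ moves in $\IC e_j$ with energy $\beta\phi_j^2=D_\beta(0,\phi_j)^2$. If $\theta_j>0$, it moves in the unit sphere of $\IC e_j\oplus\IC e_{k+j}$, and we replace it by a shortest curve of this Berger sphere with the same endpoints. The columns stay in mutually orthogonal subspaces, so they form a curve in $\St_k^n(V)$ and their energies add up. The total is the right-hand side of~\eqref{eq:comp}. In the real case we make the same construction with the complex matrices and pass to real blocks, which doubles both the energy and the multiplicities of the angles.
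\end{proof}

\section{The ratio of length to distance}

\subsection{Quasi-geodesics with bounded angles}

For $0<\beta\le1$ let
\begin{equation*}
\rho_\beta(\theta,\phi)=\frac{\sqrt{\theta^2+\beta\phi^2}}{D_\beta(\theta,\phi)},\qquad\rho_\beta(0,0)=1 .
\end{equation*}
This is the ratio of length to distance on the Berger sphere, so $\rho_\beta\ge1$. To apply Theorem~\ref{th:comp} we need to know that it grows with the angles.

\begin{lemma}\label{lem:concave}
For fixed $\theta\in[0,\frac\pi2]$, the function $\omega(\theta,\xi)^2$, $0\le\xi\le\pi$, is a concave function of $\xi^2$ with slope between $0$ and $1$.
\end{lemma}

\begin{proof}
The cases $\theta=0$ and $\theta=\frac\pi2$ are clear. Otherwise $\omega_\xi=\cos\theta\sin\xi/\sin\omega$ lies in $[0,1]$, and the slope equals
$$\cos\theta\cdot\frac{\omega}{\sin\omega}\cdot\frac{\sin\xi}\xi .$$
It tends to $\theta\cot\theta\le1$ as $\xi\to0$. Its logarithmic derivative in $\xi$ is $L(\omega)\omega_\xi-L(\xi)$, where $L(x)=\frac1x-\cot x$ is positive and increasing on $(0,\pi)$. We show that this derivative is not positive.

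If $\xi\ge\frac\pi2$, this follows from $\omega\le\xi$. If $\xi<\frac\pi2$, then $\xi\le\omega<\frac\pi2$ and $\omega_\xi=\cot\omega\tan\xi$, so it suffices that $L(x)\cot x$ decreases on $(0,\frac\pi2)$. Its derivative is
$$\frac{\cos x}{\sin^3x}\Big(2-\frac{\tan x}x-\frac{\sin^2x}{x^2}\Big).$$
The last factor is negative on $(0,\frac\pi2)$; this is Wilker's inequality~\cite{SJVA}.
\end{proof}

\begin{proposition}\label{prop:mono}
For $0<\beta\le1$, the function $\rho_\beta$ is non-decreasing in each variable on $[0,\frac\pi2]\times[0,\pi]$.
\end{proposition}

\begin{proof}
Suppose that $F$ is concave on an interval $[0,x_0]$, with slope at most $1$, and that $F(0)\ge c\ge0$. Then $F(x)/(x+c)$ is non-increasing, because its one-sided derivatives are controlled by
$$(x+c)F'(x)\le F(x)-F(0)+c\le F(x).$$
We apply this twice. For $\beta=1$, read~\eqref{eq:D} below with $\xi=\phi$ and without its last term.

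Fix $\theta$. Since $\omega(\theta,\xi)$ is non-decreasing in $\xi$, the minimum in~\eqref{eq:D} can be taken over $\xi=s\phi$, $0\le s\le1$. By Lemma~\ref{lem:concave}, $D_\beta^2$ is then a minimum of concave functions of $x=\beta\phi^2$, hence concave. It equals $\theta^2$ at $x=0$ and never exceeds $\theta^2+x$, so its slope is at most $1$. Taking $c=\theta^2$ gives the monotonicity in $\phi$.

Now fix $\phi$ and $\theta<\theta'$, with $(\theta,\phi)\ne(0,0)$. Let $\xi$ attain the minimum in~\eqref{eq:D} at $(\theta,\phi)$, and put $F(x)=\omega(\sqrt x,\xi)^2+\tau(\phi-\xi)^2$. Then $F(\theta^2)=D_\beta(\theta,\phi)^2$, $F(\theta'^2)\ge D_\beta(\theta',\phi)^2$ and $F(0)\ge\beta\phi^2$. So it suffices that $F(x)/(x+\beta\phi^2)$ be non-increasing. If $\xi\ge\frac\pi2$, then $F$ itself is non-increasing. If $\xi<\frac\pi2$, then $F$ is concave with slope at most $1$, by Lemma~\ref{lem:concave} and the symmetry of $\omega$, and we take $c=\beta\phi^2$.
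\end{proof}

\begin{theorem}\label{th:box}
Let $0<\beta\le1$, $0\le\theta\le\frac\pi2$ and $0\le\phi\le\pi$. Every quasi-geodesic in $\St_k^n(V)$ with $\theta_1\le\theta$ and $\phi_1\le\phi$ satisfies
\begin{equation*}
\ell_\beta(\gamma)\le\rho_\beta(\theta,\phi)\,d_\beta(\gamma).
\end{equation*}
If $V=\IC^n$ or $V=\IH^n$, or if $V=\IR^n$ and $2\le k\le n-2$, then equality holds for some $\gamma$ with $\theta_1=\theta$ and $\phi_1=\phi$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:mono}, $\theta_j^2+\beta\phi_j^2\le\rho_\beta(\theta,\phi)^2D_\beta(\theta_j,\phi_j)^2$ for each $j$. Sum over $j$, and use~\eqref{eq:length} and~\eqref{eq:comp}. Equality holds for the diagonal quasi-geodesic in which the pair $(\theta,\phi)$ occurs once, or twice in the real case, and all other angles vanish.
\end{proof}

The expansion $\omega^2=\theta^2+\xi^2-\frac13\theta^2\xi^2+\cdots$ shows that
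$$\rho_\beta(\theta,\phi)=1+\frac{\beta^2\theta^2\phi^2}{6(\theta^2+\beta\phi^2)}+O\big((\theta+\phi)^4\big).$$
The bound is also close to $1$ for moderate angles. For example, evaluating~\eqref{eq:D} numerically gives $\rho_{1/2}(\frac\pi4,\pi)\approx1.077$ for the canonical metric.

\subsection{Principal quasi-geodesics}

By~\eqref{eq:Dvalues}, $\rho_\beta(\frac\pi2,\pi)=\sqrt{1+4\beta}$. We will show that this constant is valid for all principal quasi-geodesics and all $\beta$. Theorem~\ref{th:box} leaves out the metrics with $\beta>1$ and the real curves with $\theta_1>\frac\pi2$, so a separate argument is needed.

\begin{lemma}\label{lem:two}
Let $V$ be $\IR^n$ or $\IC^n$, let $\gamma$ be principal, and let $R\in G_k$ have angles $\xi_j$. There are numbers $\eta_j\in[-1,1]$, with $\eta_j\ge0$ whenever $\xi_j>0$, such that
\begin{align}
d_1(I_{nk},Y_R)^2&\ge\sum_{j=1}^kf(\eta_j\cos\xi_j),\label{eq:first}\\
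d_1(I_{nk},Y_R)^2&\ge|B|^2+2\sum_{j=1}^k\eta_j(1-\cos\xi_j).\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Take an orthonormal basis of $\IC^k$ with $Rv_j=e^{\pm i\xi_j}v_j$, and put $\eta_j=v_j^*Hv_j$. In the complex case $H\ge0$, so $\eta_j\ge0$. In the real case $\det R=1$, so the $v_j$ with $\xi_j>0$ can be chosen in the form $(u\pm iu')/\sqrt2$ with $u,u'$ real and orthonormal. Then
$$2\eta_j=u^*Hu+u'^*Hu'\ge\cos\theta_1+\cos\theta_2\ge0 .$$
Since $\re v_j^*HRv_j=\eta_j\cos\xi_j$, Lemma~\ref{lem:spheres} gives~\eqref{eq:first}.

Let $\lambda_1\le\dots\le\lambda_k$ be the eigenvalues of $\re HR$. We claim that $\lambda_j\le\cos\theta_j$. The singular values of $HR$ in increasing order are $|\cos\theta_1|,\cos\theta_2,\dots,\cos\theta_k$. So the claim is the Fan--Hoffman inequality, unless $j=1$ and $\cos\theta_1<0$. In that case $HR$ is real with negative determinant, and has a negative eigenvalue $\lambda$. Then $|\lambda|\ge|\cos\theta_1|$, and $\lambda_1\le\lambda\le\cos\theta_1$.

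The function $f(x)+2x$ is decreasing, because $f'(\cos y)=-2y/\sin y\le-2$. Therefore
$$\sum_jf(\lambda_j)\ge\sum_j\theta_j^2+2\Tr(H-\re HR)=|B|^2+2\sum_j\eta_j(1-\cos\xi_j),$$
and~\eqref{eq:second} follows from Lemma~\ref{lem:spheres}.
\end{proof}

\begin{lemma}\label{lem:scalar}
Let $0<\beta<1$, $\tau=\beta/(1-\beta)$, $\xi,\phi\in[0,\pi]$ and $\eta\in[-1,1]$, with $\eta\ge0$ if $\xi>0$. Then
\begin{equation*}
2\eta(1-\cos\xi)+4\beta f(\eta\cos\xi)+(1+4\beta)\tau(\phi-\xi)^2\ge\beta\phi^2 .
\end{equation*}
\end{lemma}

\begin{proof}
The three terms are non-negative, and the third is at least $\beta(\phi-\xi)^2$. This settles the case $\xi=0$. If $\xi\ge\frac\pi2$, the second term is at least $\beta\pi^2$. So let $0<\xi<\frac\pi2$.

Suppose that $\eta\le\frac14$. By convexity $f(x)\ge\frac{\pi^2}4-\pi x$, and we also have $\pi\cos\xi\le\pi(\frac\pi2-\xi)\le(\pi-\xi)^2$. Hence
$$4f(\eta\cos\xi)\ge\pi^2-\pi\cos\xi\ge2\pi\xi-\xi^2\ge\phi^2-(\phi-\xi)^2,$$
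and the last two terms suffice.

Suppose that $\eta\ge\frac14$. Since $1-\cos\xi\ge4\xi^2/\pi^2$ and $\pi^2<10$, the first term is at least $\xi^2/5$. The second is at least $4\beta\xi^2$. By the Cauchy--Schwarz inequality the sum of the three terms is at least
\[
(1+4\beta)\Big(\frac{\xi^2}5+\tau(\phi-\xi)^2\Big)\ge\frac{(1+4\beta)\phi^2}{5+1/\tau}=\beta\phi^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{th:global}
For every $\beta>0$, every principal quasi-geodesic in $\St_k^n(V)$ satisfies
\begin{equation}\label{eq:global}
\ell_\beta(\gamma)\le\sqrt{1+4\beta}\;d_\beta(\gamma).
\end{equation}
If $V=\IC^n$ or $V=\IH^n$, or if $V=\IR^n$ and $2\le k\le n-2$, then equality holds for some non-constant principal quasi-geodesic.
\end{theorem}

\begin{proof}
The quaternionic inequality follows from the complex one, so let $V$ be $\IR^n$ or $\IC^n$. If $\beta\ge1$, apply Lemma~\ref{lem:two} with $R=e^A$. Since $\arccos(\eta_j\cos\phi_j)\ge\min(\phi_j,\frac\pi2)\ge\frac12\phi_j$, inequality~\eqref{eq:first} gives $|A|^2\le4d_1(\gamma)^2$. Inequality~\eqref{eq:second} gives $|B|^2\le d_1(\gamma)^2$. As $d_1\le d_\beta$, this proves~\eqref{eq:global}.

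If $\beta<1$, let $R$ be a minimizer in Lemma~\ref{lem:cheeger} for $\alpha=1$ and $U=e^A$. By Lemma~\ref{lem:HW},
$$(1+4\beta)d_\beta(\gamma)^2\ge d_1(I_{nk},Y_R)^2+4\beta\,d_1(I_{nk},Y_R)^2+(1+4\beta)\tau\sum_j(\phi_j-\xi_j)^2 .$$
Estimate the first term by~\eqref{eq:second} and the second by~\eqref{eq:first}. By Lemma~\ref{lem:scalar}, the right-hand side is at least $|B|^2+\beta\sum_j\phi_j^2=\ell_\beta(\gamma)^2$.

For the last statement, take the diagonal quasi-geodesic with $\theta_1=\frac\pi2$, $\phi_1=\pi$ and all other angles zero. It has length $\frac\pi2\sqrt{1+4\beta}$, moves the first column from $e_1$ to $e_{k+1}$, and fixes the others. The quarter circle from $e_1$ to $e_{k+1}$ gives a horizontal curve of length $\frac\pi2$ with the same endpoints. In the real case do the same with two columns.
\end{proof}

Applying Theorem~\ref{th:global} to the arcs of the curve in Proposition~\ref{prop:exist} answers the question of the Introduction.

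\begin{corollary}
Any two points of $\St_k^n(V)$ are joined by a quasi-geodesic $\gamma$ such that, for all $\beta>0$ and $s,t\in[0,1]$,
$$\frac{\ell_\beta(\gamma)\,|t-s|}{\sqrt{1+4\beta}}\le d_\beta(\gamma(s),\gamma(t))\le\ell_\beta(\gamma)\,|t-s| .$$
\end{corollary}

\subsection{The real cases $k=1$ and $k=n-1$}

On the sphere $\St_1^n(\IR^n)$ the principal quasi-geodesics are the minimizing arcs of great circles, so the optimal constant is $1$. It remains to treat $k=n-1\ge2$. Here $B=\theta_1u$ for a unit vector $u\in\IR^k$, and the principal quasi-geodesics are those with $\theta_1\le\pi$ and $\phi_1\le\pi$. The following lemma takes the place of Corollary~\ref{cor:ambient}.

\begin{lemma}\label{lem:SO}
Let $V=\IR^n$, $k=n-1\ge2$ and $\theta_1\le\pi$. If $R\in\SO(k)$ has angles $\xi_j$, then
$$d_{1/2}(I_{nk},Y_R)^2\ge4\,\omega\Big(\frac{\theta_1}2,\frac{\xi_1}2\Big)^2+\frac12\sum_{j\ge3}\xi_j^2 .$$
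\end{lemma}

\begin{proof}
Adding a last column identifies $\St_k^n(\IR^n)$, with the canonical metric, with $\SO(n)$ carrying the metric $\frac12|\cdot|^2$. The left-hand side is thus $\frac12\Tr f(\re Q)$, where
$$Q=e^\Psi\diag(R,1)=\begin{pmatrix}(I-(1-c)uu^*)R&su\\-su^*R&c\end{pmatrix},\qquad c=\cos\theta_1,\ s=\sin\theta_1 .$$
By~\eqref{eq:int}, $\Tr f(\re Q)=\frac{n\pi^2}3-4\int_0^1\log\det(I+rQ)\frac{dr}r$. For $0<r<1$, the Schur complement of the last entry of $I+rQ$ is a rank one perturbation of $I+rR$, and we find
$$\det(I+rQ)=\det(I+rR)\big(c+r+(1-c)(1-r)\,u^*(I+rR)^{-1}u\big).$$
The eigenvalues of $\re\,(I+rR)^{-1}$ are $\frac12+\frac12(1-r^2)/(1+2r\cos\xi_j+r^2)$, and they increase with $\xi_j$. So, for all $r$ at once, the determinant is largest when $u$ lies in a plane that $R$ rotates by the angle $\xi_1=\xi_2$.

For such $u$, the matrix $Q$ preserves the three-dimensional space spanned by this plane and $e_n$, and agrees with $R$ on its complement. On that space it is the product of rotations by $\theta_1$ and $\xi_1$ about perpendicular axes. Multiplying the corresponding unit quaternions shows that it is a rotation by $2\omega(\theta_1/2,\xi_1/2)$. This gives the stated value.
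\end{proof}

\begin{theorem}\label{th:SO}
Let $V=\IR^n$ and $k=n-1\ge2$. For every $\beta>0$, every principal quasi-geodesic satisfies
$$\ell_\beta(\gamma)\le\sqrt{1+2\beta}\;d_\beta(\gamma),$$
and equality holds for some non-constant principal quasi-geodesic.
\end{theorem}

\begin{proof}
Let $\beta\ge\frac12$. Since $2\omega(\theta_1/2,\phi_1/2)\ge\max(\theta_1,\phi_1)$, Lemma~\ref{lem:SO} with $R=e^A$ gives $|B|^2\le d_{1/2}(\gamma)^2$ and $|A|^2\le2d_{1/2}(\gamma)^2$. The inequality follows from $d_{1/2}\le d_\beta$.

Let $\beta<\frac12$. Apply Lemma~\ref{lem:cheeger} with $\alpha=\frac12$, so that $2\tau=2\beta/(1-2\beta)$, and let $\xi_j$ be the angles of a minimizing $R$. By Lemmas~\ref{lem:HW} and~\ref{lem:SO}, followed by~\eqref{eq:D} and~\eqref{eq:CS},
\begin{align*}
d_\beta(\gamma)^2&\ge4\,\omega\Big(\frac{\theta_1}2,\frac{\xi_1}2\Big)^2+2\tau(\phi_1-\xi_1)^2+\sum_{j\ge3}\Big(\frac12\xi_j^2+\tau(\phi_j-\xi_j)^2\Big)\\
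&\ge4D_{2\beta}\Big(\frac{\theta_1}2,\frac{\phi_1}2\Big)^2+\beta\sum_{j\ge3}\phi_j^2 .
\end{align*}
Since $\rho_{2\beta}(\frac\pi2,\frac\pi2)^2=1+2\beta$, Proposition~\ref{prop:mono} shows that the first term is at least $(\theta_1^2+2\beta\phi_1^2)/(1+2\beta)$. This proves the inequality.

Finally, let $B=\pi e_1$, and let $A$ generate the rotation by $\pi$ in the plane of $e_1$ and $e_2$. Then $\ell_\beta(\gamma)=\pi\sqrt{1+2\beta}$ and $\gamma(1)=(e_1,-e_2,e_3,\dots,e_k)$. Turning the second column through $e_n$ gives a horizontal curve of length $\pi$ with the same endpoints.
\end{proof}

The constant of Theorem~\ref{th:SO} cannot be lowered by allowing quasi-geodesics that are not principal. Indeed, if $\theta_1<\pi$, the last column of $e^\Psi\diag(e^A,1)$ determines $e^\Psi$, and hence the endpoint determines $e^A$. So a principal quasi-geodesic with $\theta_1<\pi$ is the shortest quasi-geodesic between its endpoints, and we may let $\theta_1\to\pi$ in the last example. On the other Stiefel manifolds a principal quasi-geodesic need not be the shortest one, and we have not determined the optimal constant for the shortest.

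The case $n=3$, $k=2$ also shows that Theorem~\ref{th:comp} needs a restriction on $\beta$. Take $\beta=2$, $\theta_1=\frac\pi2$, and $\phi_1=\phi_2=\phi>0$ small. The Hopf fibres are geodesics and $D_2\ge D_1$, so the right-hand side of~\eqref{eq:comp} is at least $\frac{\pi^2}4+2\phi^2$. Let $m(t)$ be the shortest curve from $I_{nk}$ to $Y_{e^{2A}}$ for the canonical metric. Multiplying unit quaternions as in Lemma~\ref{lem:SO}, we find that its squared speed is $4\omega(\frac\pi4,\phi)^2=\frac{\pi^2}4+\pi\phi^2+O(\phi^4)$ and its vertical part is $(\frac\pi2+O(\phi^2))A$. The curve $m(t)e^{-tA}$ ends at $\gamma(1)$, and its energy for $\beta=2$ is
$$\frac{\pi^2}4+\Big(\pi-\frac{\pi^2}4+(\pi-2)^2\Big)\phi^2+O(\phi^4).$$
The coefficient of $\phi^2$ is less than $1.98$, so~\eqref{eq:comp} fails for $\beta=2$.

\end{document}
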